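# Robust Event-Triggered Consensus with Frequency-Domain Uncertainties: An Exact Margin on Graphs Attaining the Max-Cut Eigenvalue Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggered consensus protocol of Zhang, Lv and Li for single integrators on a connected undirected graph, with feedback gain $\beta$, triggering parameter $\alpha$ and largest Laplacian eigenvalue $\lambda_N$. Under additive dynamic uncertainties of gain less than $\eta>0$, every non-Zeno solution reaches consensus if $\beta\eta\lambda_N+\sqrt{2\alpha\lambda_N}\le1$. We prove that this is the exact robust consensus region if and only if $\lambda_N$ has an eigenvector with entries $\pm1$, as it does on every regular bipartite graph. On such graphs, a stable, strictly proper, rational uncertainty causes exponential divergence whenever the inequality fails. On every graph, the inequality gives the largest admissible $\alpha$ within a factor of two when linear time-varying uncertainties are allowed. For edge uncertainties of gain $\delta$ alone, $\delta^2+2\alpha\lambda_N<1$ suffices, regardless of the Laplacian eigenratio. For both kinds of linear time-varying uncertainty together, with $\eta>0$, we find the exact margin on the graphs with such an eigenvector.

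## I. Introduction

Event-triggered control transmits a measurement only when the previous one has become too inaccurate [3]. In network systems, it lets agents reach agreement without continuous communication [4]–[6]. Its central design question is how large an error can be tolerated between transmissions, and the answer depends on how well the agents and links are modeled.

With continuous communication, robustness against frequency-domain uncertainties was studied in [7] for the agents and in [8] for the links. Zhang, Lv and Li [1] treated the event-triggered case by representing the sampler as an operator of gain at most $\sqrt{2\alpha\lambda_N}$. For additive uncertainties of gain $\eta$, their main result [1, Theorem 4] guarantees consensus if
$$(\beta\lambda_N+1)\max\{\eta,\sqrt{2\alpha\lambda_N}\}<1. \tag{1}$$
For edge uncertainties of gain $\delta$, [1, Theorem 5] requires
$$\max\{\delta,\sqrt{2\alpha\lambda_N}\}<\lambda_2\big/\sqrt{\lambda_2^2+\lambda_N^2}. \tag{2}$$
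Reference [2] carries the approach over to a single linear plant. The arguments in both papers establish sufficiency. To our knowledge, (1) and (2) are the best available conditions for this protocol, and no converse has been proved.

The difficulty with a converse is that the sampler is not an arbitrary operator. Converse small gain theorems [9]–[11] may choose every block in the loop, whereas here the sampling error is fixed by the triggering rule and is reset at each event. For time-driven sampling, such structure is used to go beyond gain conditions [12]. The sector bound for logarithmic quantizers is exact [13], but only in the sense of quadratic stability.

In this paper, we show that an uncertainty of arbitrarily small gain can take control of the triggering instants. A short peak in a measured output has little energy, yet the sampler captures it and holds it for a long time. This leads to three results.

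1. We replace (1) by $\beta\eta\lambda_N+\sqrt{2\alpha\lambda_N}\le1$ and characterize the graphs on which this condition is necessary. On those graphs, necessity holds already for strictly proper rational uncertainties.
2. Against linear time-varying uncertainties, which belong to the class considered in [1], we determine the largest admissible $\alpha$ within a factor of two on all graphs, and exactly on biregular bipartite graphs. Computing it exactly on general weighted graphs is NP-hard.
3. We replace (2) by $\delta^2+2\alpha\lambda_N<1$ and treat both uncertainties together.

The sufficient conditions use the standard disagreement energy, as in [5]. The main new contribution is the converse.

Section II collects preliminaries. Section III proves sufficiency and discusses Zeno behavior. Section IV contains the converse results and the main theorem. Section V treats topology uncertainties, Section VI gives examples, and Section VII concludes.

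*Notations:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $M=I-\mathbf 1\mathbf 1^T/N$. The $\mathcal L_2[0,t]$ norm is written $\|\cdot\|_t$. The set of stable proper real rational transfer functions is $\mathcal{RH}_\infty$.

## II. Mathematical Preliminaries

### A. Operator Theory

**Definition 1.** A causal, possibly nonlinear operator $\Delta$ has *gain at most* $\eta$ if there is $c\ge0$ such that $\|\Delta f\|_t\le\eta\|f\|_t+c$ for all $f$ and $t$. It has *gain less than* $\eta$ if it has gain at most some $\eta'<\eta$.

For $\eta>0$, let $\mathcal U(\eta)$ be the set of causal operators of gain less than $\eta$. Let $\mathcal U_{\rm lin}(\eta)$ be its linear members, and let $\mathcal U_{\rm rat}(\eta)$ be its strictly proper members of $\mathcal{RH}_\infty$, started at rest.

The first lemma gives a filter whose step response has a high peak, although its norm barely exceeds the floor of that response. The truncated Hilbert kernel in the proof is a continuous version of Fejér's classical polynomials [16, Ch. VIII].

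**Lemma 1.** Let $0<\gamma<\bar\gamma$ and $T,P,\varepsilon>0$. There are $\tau\in(0,T)$ and a strictly proper $G\in\mathcal{RH}_\infty$ with $\|G\|_\infty<\bar\gamma$ whose step response $S$ satisfies

1. $S(t)\ge\gamma$ for $t\ge\tau$;
2. $S(t')-S(t)\ge-\varepsilon$ for $0\le t\le t'\le t+\tau$;
3. $S(T)\ge P$.

*Proof.* Choose $c>0$ with $\gamma+6c<\bar\gamma$ and $3c\le\varepsilon$, and put $\tau=Te^{-P/c}$. Let $p(t)=1/(T-t)$ for $\tau\le|t-T|\le T$, and $p(t)=0$ otherwise. The sine integral $\mathrm{Si}$ takes values in $[0,2)$ on $[0,\infty)$, so the Fourier transform of $p$ has modulus
$$2|\mathrm{Si}(|\omega|T)-\mathrm{Si}(|\omega|\tau)|\le4.$$
Moreover, $|p|\le1/\tau$, $\int_0^tp\ge0$ for all $t$, and $\int_0^Tp=P/c$.

Let $g_0=cp+(\gamma+c)\tau^{-1}1_{[0,\tau]}$ and $S_0(t)=\int_0^tg_0$. The transform of $g_0$ is bounded by $\gamma+5c$. We have $S_0\ge\gamma+c$ on $[\tau,\infty)$ and $S_0(T)\ge P+c$. Over an interval of length at most $\tau$, $S_0$ decreases by at most $c$.

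Polynomials are dense in $\mathcal L_1(0,1)$. The substitution $r=e^{-t}$ therefore gives a real polynomial $q$ such that $g(t)=e^{-t}q(e^{-t})$ satisfies $\int_0^\infty|g-g_0|\le c$. The Laplace transform $G$ of $g$ is rational, stable and strictly proper. It satisfies $\|G\|_\infty\le\gamma+6c$ and $|S-S_0|\le c$, which gives all the claims. ∎

A time-varying operator can place such peaks at prescribed instants.

**Lemma 2.** Let $0=t_0<t_1<\cdots$ with $t_{n+1}-t_n\ge T_0>0$, and let $u^*$ equal a constant $U_n\ne0$ on $[t_n,t_{n+1})$. Let numbers $\theta_n,c_n$ satisfy
$$\sup_n|\theta_n|<\eta,\qquad c_0=0,\qquad C:=\sup_{n\ge1}|c_n/U_{n-1}|<\infty.$$
For every sufficiently small $\tau>0$, some $\Delta\in\mathcal U_{\rm lin}(\eta)$ satisfies
$$\Delta u^*=c_n\ \text{ on }[t_n,t_n+\tau),\qquad \Delta u^*=\theta_nU_n\ \text{ on }[t_n+\tau,t_{n+1}).$$
Its output at $t_n$ depends only on the input before $t_n$.

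*Proof.* On $[t_n,t_n+\tau)$, define $\Delta u$ as $c_n/U_{n-1}$ times the mean of $u$ over $[t_{n-1},t_n)$, or as zero if $n=0$. On $[t_n+\tau,t_{n+1})$, put $\Delta u=\theta_nu$. By the Cauchy–Schwarz inequality, the gain is at most $\sup|\theta_n|+C\sqrt{\tau/T_0}$. ∎

### B. Graph Theory

**Assumption 1.** The graph is undirected and connected, with $N\ge2$ nodes and weights $a_{ij}\ge0$.

This assumption holds throughout. Let $h_i=\sum_ja_{ij}$ be the degrees. The Laplacian is $L=B^TB$, where $B$ is the weighted edge-by-node incidence matrix. Its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and $h_{\max}\le\lambda_N\le2h_{\max}$.

Put $\phi_i(z)=\sum_ja_{ij}(z_i-z_j)^2$. Direct expansion and the Cauchy–Schwarz inequality give
$$\sum_i\phi_i(z)=2z^TLz,\qquad (Lz)_i^2\le h_i\phi_i(z),\qquad \phi_i(z)=2z_i(Lz)_i-(Lz^{(2)})_i, \tag{3}$$
where $z^{(2)}$ has entries $z_i^2$.

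**Definition 2.** The graph is *cut-exact* if $Lv=\lambda_Nv$ for some $v\in\{-1,1\}^N$.

These are the graphs whose maximum cut attains the bound $N\lambda_N/4$ of Mohar and Poljak [14]. See [15] for graphs with $\pm1$ eigenvectors. Examples are all regular bipartite graphs, such as even rings and hypercubes, and unweighted complete graphs of even order. By (3), the vector $v$ in Definition 2 has $\phi_i(v)=2\lambda_N$ for every $i$.

## III. The Event-Triggered Algorithm From an Energy Perspective

We consider the network and protocol of [1, Section IV-A]:
$$\dot x_i=u_i,\qquad y_i=x_i+d_i,\qquad d_i=\Delta_iu_i,\qquad u=-\beta L\hat y. \tag{4}$$
Here $\hat y_i$ is the last value broadcast by agent $i$. With $\epsilon_i=\hat y_i-y_i$, the triggering function is
$$f_i=\epsilon_i^2-\alpha\phi_i(\hat y)-\mu e^{-\nu t}, \tag{5}$$
where $\alpha,\beta,\mu,\nu>0$. All agents with $f_i\ge0$ simultaneously set $\hat y_i=y_i$. Such a *round* may change other triggering functions, so the test is repeated until all $f_i<0$. The initial estimate is arbitrary in our sufficiency results. All our counterexamples start with $\hat y(0)=y(0)=x(0)$.

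**Definition 3.** A solution is *complete* if it is defined on $[0,\infty)$ and has finitely many broadcasts in each bounded interval. The network reaches *robust consensus* against a class of operators if $Mx(t)\to0$ for every choice of the $\Delta_i$ in that class and every complete solution.

Since $\mathbf 1^Tu=0$, the consensus value is always the initial average. Write
$$b=\beta\eta\lambda_N,\qquad \sigma=\sqrt{2\alpha\lambda_N},\qquad F_i(z)=\beta\eta|(Lz)_i|+\sqrt{\alpha\phi_i(z)},$$
and define
$$\rho=\max_{z\perp\mathbf 1,\ z\neq0}\frac{\sum_i|(Lz)_i|F_i(z)}{z^TLz}.$$

**Theorem 1.** If every $\Delta_i$ has gain at most $\eta$ and $\rho<1$, then every complete solution of (4), (5) reaches consensus. Moreover,
$$\rho\le b+\sigma, \tag{6}$$
with equality if and only if the graph is cut-exact. Also,
$$\rho\le\max_{a_{ij}>0}(\psi_i+\psi_j),\qquad \psi_i=\beta\eta h_i+\sqrt{\alpha h_i}. \tag{7}$$

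*Proof.* Let $V=\frac12|Mx|^2$. Then
$$\dot V=x^Tu=-\beta\hat y^TL\hat y-\epsilon^Tu-d^Tu.$$
The triggering rule gives $|\epsilon_i|\le\sqrt{\alpha\phi_i(\hat y)}+\sqrt\mu e^{-\nu t/2}$. The gain bound gives $|\int_0^td^Tu|\le\eta\|u\|_t^2+c\|u\|_t$ for some $c$. Put $p=\|B\hat y\|_t$ and note that $\|u\|_t\le\beta\sqrt{\lambda_N}\,p$. Integration yields
$$V(t)+\beta(1-\rho)p^2\le V(0)+Cp,$$
with $C$ independent of $t$. Hence $B\hat y\in\mathcal L_2$, and so $M\hat y,u,\epsilon,d\in\mathcal L_2$. Both $Mx=M(\hat y-\epsilon-d)$ and its derivative $u$ lie in $\mathcal L_2$. Therefore $Mx\to0$.

For $z\perp\mathbf 1$, (3) gives
$$\sum_i|(Lz)_i|F_i(z)\le\beta\eta|Lz|^2+|Lz|\sqrt{2\alpha z^TLz}\le(b+\sigma)z^TLz,$$
which proves (6). Equality in the second step forces $Lz=\lambda_Nz$. Equality in the first then forces $\phi_i(z)$ to be proportional to $z_i^2$, and summing over $i$ shows that $\phi_i(z)=2\lambda_Nz_i^2$. The last identity in (3) now gives $Lz^{(2)}=0$. Thus $|z_i|$ is constant and the graph is cut-exact. Conversely, the vector in Definition 2 attains equality.

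Finally, (3) gives
$$\sum_i|(Lz)_i|F_i(z)\le\sum_i\psi_i\phi_i(z)=\sum_{i<j}a_{ij}(\psi_i+\psi_j)(z_i-z_j)^2,$$
which proves (7). ∎

If $\Delta_i$ has direct feedthrough, a broadcast makes the outputs jump and can cause further broadcasts. We exclude Zeno behavior using the contraction condition for asynchronous iterations of Chazan and Miranker [17].

**Theorem 2.** Let $\Delta_i\in\mathcal{RH}_\infty$, and suppose that the matrix $K$ with entries $\beta|\Delta_i(\infty)L_{ij}|$ has spectral radius less than one. Then the solution from every initial condition is unique and complete, whatever the value of $\rho$.

*Proof.* Write $y=w+E\hat y$, where $E=-\beta\,\mathrm{diag}\{\Delta_i(\infty)\}L$ and $w$ is the output of a strictly proper finite-dimensional linear system driven by $\hat y$. The positive vector $\pi=(I-K)^{-1}\mathbf 1$ satisfies $K\pi\le\kappa\pi$ for some $\kappa<1$. Hence $|Ez|_\pi\le\kappa|z|_\pi$ in the norm $|z|_\pi=\max_i|z_i|/\pi_i$.

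The rule determines the solution uniquely from one round to the next. Each broadcast replaces $\hat y_i$ by $w_i+(E\hat y)_i$. By induction on the rounds, every value of $\hat y$ up to time $t$ satisfies
$$|\hat y|_\pi\le\max\Big\{|\hat y(0)|_\pi,\ (1-\kappa)^{-1}\sup_{[0,t]}|w|_\pi\Big\}.$$
By Gronwall's inequality, $\hat y$, $w$ and $\dot w$ are bounded on bounded intervals.

Suppose that infinitely many rounds occur at times tending to $t^*<\infty$, repeated times being allowed. Then $w$ tends to a limit $w^*$. Let $\mathcal S$ be the set of agents that broadcast infinitely often. The other estimates are eventually constant. By contraction, there is a unique $z^*$ that equals these constants outside $\mathcal S$ and satisfies $z_i^*=w_i^*+(Ez^*)_i$ on $\mathcal S$.

Let $m$ be the upper limit of $|\hat y-z^*|_\pi$ along the rounds. The update formula gives $m\le\kappa m$, so $m=0$. The jumps of $\hat y$ therefore tend to zero. But (5) makes each jump at least $\sqrt\mu e^{-\nu t^*/2}$, a contradiction. ∎

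**Remark 1.** The hypothesis of Theorem 2 holds for all strictly proper uncertainties, and more generally when $2\beta h_i|\Delta_i(\infty)|<1$ for all $i$. On a bipartite graph with $b<1$, it holds for all $\Delta_i\in\mathcal{RH}_\infty$ of norm at most $\eta$, because $(|L_{ij}|)$ is then similar to $L$.

**Remark 2.** A gain bound alone cannot exclude Zeno behavior, so the Zeno assertion of [1, Theorem 4] needs a regularity hypothesis. Suppose that $\int_0^{t^*}u_1\ne0$ for the nominal solution. Let $\Delta_1u=g(t)\int_0^{t^*}u$, where $g$ has small $\mathcal L_2$ norm, is supported in $(t^*,2t^*)$, and tends to infinity at $2t^*$. Let the other uncertainties vanish. Finitely many broadcasts would leave $\hat y$ and $x$ bounded and $\epsilon_1$ unbounded, contrary to the rule. See [18] for related effects of small disturbances.

## IV. Robust Consensus Margins Under Additive Dynamic Uncertainties

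We first construct destabilizing uncertainties and then compare them with Theorem 1. In this section $\eta>0$.

### A. Rational Uncertainties

In the following construction, each broadcast excites a delayed peak in the output, and that peak causes a larger broadcast.

**Theorem 3.** Let $v\in\{-1,0,1\}^N$ be nonzero. Suppose that there are $\ell,\varphi>0$ such that $(Lv)_i=\ell v_i$ and $\phi_i(v)=\varphi$ whenever $v_i\ne0$. If
$$\beta\eta\ell+\sqrt{\alpha\varphi}>1,$$
then there are $\Delta_i\in\mathcal U_{\rm rat}(\eta)$ such that, for every $A\ge\sqrt\mu$, the solution from $x(0)=Av$ is complete and $|Mx(t)|$ diverges exponentially.

*Proof.* Put $k=\beta\ell$, $\sigma_0=\sqrt{\alpha\varphi}$ and $\theta=\sigma_0/(1+\sigma_0)$. Choose $\gamma$ with $\max\{0,1-\sigma_0\}<\gamma<k\eta$. Then choose $T>0$ so small that
$$\frac{kT}{\theta}<\min\Big\{1,\frac{\sigma_0}2,\gamma+\sigma_0-1\Big\},\qquad \frac{\beta T\sqrt{h_{\max}}}{\theta}\le\sqrt\alpha. \tag{8}$$
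Apply Lemma 1 with $\bar\gamma=k\eta$, $\varepsilon=\sigma_0/2$ and $P=(3+\sigma_0)/\theta$. Call agent $i$ *active* if $v_i\ne0$. Set $\Delta_i=-G/k$ for the active agents and $\Delta_i=0$ for the others.

Let $t_0=0$ and $z_0=A$. We prove by induction that exactly the active agents broadcast, at common instants $t_n$, that $\hat y=z(t)v$ with $z=z_n$ on $[t_n,t_{n+1})$, and that
$$t_{n+1}\le t_n+T,\qquad z_{n+1}\ge(1+\sigma_0)z_n. \tag{9}$$

Assume this up to $t_n$. Continue the dynamics on $[t_n,t_n+T]$ with $z$ held at $z_n$, which describes the true solution until the next event. The jumps $J_0=z_0$ and $J_m=z_m-z_{m-1}$ are positive and sum to $z_n$. By the induction hypothesis,
$$J_n\ge\theta z_n,\qquad \int_0^tz\le T\sum_{m\le n}z_m\le\frac{Tz_n}\theta. \tag{10}$$

For an inactive agent $j$, (3), (8) and (10) give
$$|\epsilon_j|=\beta|(Lv)_j|\int_0^tz\le z_n\sqrt{\alpha\phi_j(v)},$$
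so $f_j<0$.

An active agent has $u_i=-kzv_i$ and $y_i=v_iY$, where
$$Y(t)=A-k\int_0^tz+\sum_{m\le n}J_mS(t-t_m).$$
The function $Y$ is continuous, and $Y(t_n)=z_n$. All active agents have the same triggering function $(Y-z_n)^2-\sigma_0^2z_n^2-\mu e^{-\nu t}$. The three properties in Lemma 1, together with (8) and (10), give the following estimates.

- On $[t_n,t_n+\tau]$, property 2 gives $Y(t)-z_n\ge-(kT+\sigma_0/2)z_n>-\sigma_0z_n$.
- On $[t_n+\tau,t_n+T]$, property 1 gives $Y(t)\ge(\gamma-kT/\theta)z_n>(1-\sigma_0)z_n$.
- At $t_n+T$, properties 1 and 3 give $Y\ge PJ_n-kTz_n/\theta>(2+\sigma_0)z_n$.

The first two estimates show that $Y$ never reaches the lower triggering boundary. Since $z_n\ge\sqrt\mu$, the third shows that it reaches the upper boundary at a first time $t_{n+1}\in(t_n,t_n+T]$. At that time all active agents broadcast, and
$$z_{n+1}=z_n+\sqrt{\sigma_0^2z_n^2+\mu e^{-\nu t_{n+1}}}\ge(1+\sigma_0)z_n.$$
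The outputs are continuous and no threshold decreases in this round, so no further round follows at $t_{n+1}$. This completes the induction.

The solution is complete by Theorem 2. By (9), $z(t)\ge A(1+\sigma_0)^{\lfloor t/T\rfloor}$. Finally,
$$Mx(t)=AMv-\beta Lv\int_0^tz$$
and $Lv\neq0$, so $|Mx|$ diverges exponentially. ∎

**Remark 3.** On a cut-exact graph without uncertainty, the solution starting along the $\pm1$ eigenvector satisfies $|z_{n+1}|\le|1-\sigma||z_n|+\sqrt\mu e^{-\nu t_{n+1}/2}$. It therefore converges for all $\sigma<2$, so the resets do help. Theorem 3 shows that for $\sigma\geq1$, a rational uncertainty of arbitrarily small norm removes this benefit. We place no bound on the order of that uncertainty.

### B. Linear Time-Varying Uncertainties

With time-varying uncertainties, the vector $v$ need not have any symmetry.

**Theorem 4.** Suppose that $v\ne0$ satisfies $(Lv)_i\neq0$ and $|v_i|<F_i(v)$ whenever $v_i\ne0$. Then there are $\Delta_i\in\mathcal U_{\rm lin}(\eta)$ and a complete solution from $x(0)=v$ along which $|Mx(t)|$ diverges exponentially.

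*Proof.* Again call $i$ active if $v_i\ne0$. Let $m<1$ be the largest value of $|v_i|/F_i(v)$ over the active agents. Choose $T>0$ and $r\ge2$ such that
$$2\beta T\sqrt{h_{\max}}\le(1-m)\sqrt\alpha,\qquad (r-1)^2v_i^2\ge\alpha\phi_i(v)+\mu\quad\text{for active }i.$$

We realize the signal $\hat y=r^nv$ on $[nT,(n+1)T)$. It determines $u$ and $x$ through (4). By (3) and $\sum_{j\le n}r^j\le2r^n$, the variation of $x_i$ over $[0,(n+1)T]$ is at most
$$2\beta Tr^n|(Lv)_i|\le(1-m)r^n\sqrt{\alpha\phi_i(v)}. \tag{11}$$
For inactive agents take $\Delta_i=0$. By (11), they never trigger.

For an active agent, put $\kappa_i=\beta\eta|(Lv)_i|/F_i(v)$. Apply Lemma 2 with $t_n=nT$ and
$$U_n=-\beta r^n(Lv)_i,\qquad c_n=r^nv_i-x_i(nT),\qquad \theta_n=(r^n-1)\kappa_iv_i/U_n.$$
The hypotheses hold because $|\theta_n|\le m\eta$, $c_0=0$, and $c_n/U_{n-1}$ is bounded by (11).

On $[nT,nT+\tau)$ we have $\epsilon_i=x_i(nT)-x_i(t)$. On the rest of the period,
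$$\epsilon_i=(r^n-1)(1-\kappa_i)v_i+v_i-x_i(t).$$
Since $(1-\kappa_i)|v_i|\le m\sqrt{\alpha\phi_i(v)}$, (11) gives $|\epsilon_i|\le r^n\sqrt{\alpha\phi_i(v)}$ in both cases. Thus no event occurs inside a period.

At time $nT$, $n\ge1$, the output of an active agent is $r^nv_i$, while its held value is $r^{n-1}v_i$. The choice of $r$ gives $f_i\ge0$, so the agent broadcasts exactly the prescribed value. The prescribed signals therefore form a complete solution. Divergence follows as in Theorem 3. ∎

### C. The Robust Consensus Region

We can now state the main result. Consider the condition
$$\beta\eta\lambda_N+\sqrt{2\alpha\lambda_N}\le1. \tag{12}$$

**Theorem 5.** Let Assumption 1 hold and let $\alpha,\beta,\eta,\mu,\nu>0$. For the network (4), (5), with robust consensus as in Definition 3, the following statements hold.

**(a)** Condition (12) implies robust consensus against $\mathcal U(\eta)$.

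**(b)** On a cut-exact graph, (12) is necessary and sufficient for robust consensus against each of $\mathcal U_{\rm rat}(\eta)$, $\mathcal U_{\rm lin}(\eta)$ and $\mathcal U(\eta)$.

**(c)** If the graph is not cut-exact and $b<1$, then robust consensus against $\mathcal U(\eta)$ also holds for some $\alpha$ that violates (12).

**(d)** On every graph, robust consensus against $\mathcal U_{\rm lin}(\eta)$ requires $b<1$ and
$$\alpha\le\frac{2h_{\max}}{\lambda_N}\,\alpha_0\le2\alpha_0,\qquad \alpha_0=\frac{(1-b)^2}{2\lambda_N}.$$
Here $\alpha_0$ is the largest value allowed by (12). Robust consensus against $\mathcal U_{\rm rat}(\eta)$ requires $\beta\eta h_{\max}+\sqrt{\alpha h_{\max}}\le1$.

**(e)** Suppose that the graph is bipartite, with degree $h'$ at every node of one side and $h''$ at every node of the other. Then robust consensus against $\mathcal U_{\rm lin}(\eta)$ holds if and only if
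$$\beta\eta(h'+h'')+\sqrt\alpha\,(\sqrt{h'}+\sqrt{h''})\le1.$$

*Proof.* (a) The finitely many $\Delta_i$ have gain at most some $\eta'<\eta$. Apply Theorem 1 and (6) with $\eta'$.

(b) If (12) fails, apply Theorem 3 to the vector in Definition 2, with $\ell=\lambda_N$ and $\varphi=2\lambda_N$.

(c) At $\alpha=\alpha_0$, Theorem 1 gives $\rho<b+\sigma=1$. Since $\rho$ is continuous in $\alpha$, it stays below one for slightly larger $\alpha$.

(d) Let $v$ be any eigenvector for $\lambda_N$. By (3),
$$F_i(v)\ge\big(b+\lambda_N\sqrt{\alpha/h_{\max}}\big)|v_i|.$$
By Theorem 4, robust consensus requires $b+\lambda_N\sqrt{\alpha/h_{\max}}\le1$, which is the first claim. For the second, apply Theorem 3 to the indicator vector of a node of maximum degree, with $\ell=\varphi=h_{\max}$.

(e) Sufficiency follows from (7), applied with $\eta'<\eta$. Let $\psi',\psi''$ be the values of $\psi_i$ on the two sides, and suppose that $\psi'+\psi''>1$. Put $v_i=\psi'$ on the first side and $v_i=-\psi''$ on the second. Then $(Lv)_i\ne0$ and $F_i(v)=(\psi'+\psi'')|v_i|$ for all $i$, so Theorem 4 applies. ∎

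**Remark 4.** In the $(\eta,\sigma)$ plane, (12) describes a triangle and (1) describes the square inscribed in it. Where (1) can be met, (12) enlarges the range of $\alpha$ by the factor $(1-b)^2(1+\beta\lambda_N)^2$, which can be arbitrarily large. Moreover, (1) excludes $\eta\ge1$, whereas (12) admits any $\eta$ once $\beta<1/(\eta\lambda_N)$.

**Remark 5.** On general weighted graphs, it is NP-hard to decide whether some $\alpha>\alpha_0$ gives robust consensus, for each of the three classes. By (b) and (c), it suffices to show that recognizing cut-exact graphs is NP-hard. We use a reduction in the spirit of [20].

Given an integer vector $n$ of even length $N\geq4$, it is NP-complete to decide whether some $v\in\{\pm1\}^N$ satisfies $\mathbf 1^Tv=n^Tv=0$ [19, Problem SP12]. Put $c=Mn$, $\lambda=N(1+|c|^2)$ and $L=\lambda M-cc^T$. This is the Laplacian with positive weights $a_{ij}=1+|c|^2+c_ic_j$. Its largest eigenvalue is $\lambda$, with eigenspace $\{\mathbf 1,c\}^\perp$. Hence the graph is cut-exact exactly when $v$ exists.

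## V. Extension to Network Topology Uncertainties

We now add the edge uncertainties of [1, Section IV-B]. The control law in (4) becomes
$$u=-\beta B^T(\zeta+\Delta^c\zeta),\qquad \zeta=B\hat y, \tag{13}$$
where $\Delta^c$ is diagonal, with causal entries of gain at most $\delta<1$. Define
$$\sigma^*=\min_{0<r\le1+\delta}\Big[\big(\tfrac12-b\big)r+\frac{1-\delta^2}{2r}\Big]
=\begin{cases}\sqrt{(1-2b)(1-\delta^2)},& b\le\delta/(1+\delta),\\ 1-b(1+\delta),& b\ge\delta/(1+\delta).\end{cases}$$
The minimizer is $\sqrt{(1-\delta^2)/(1-2b)}$ in the first case and $1+\delta$ in the second.

**Theorem 6.** Consider the agents in (4) under (13) and (5), with additive uncertainties of gain at most $\eta\ge0$.

**(a)** If $\sigma<\sigma^*$, every complete solution reaches consensus.

**(b)** If the graph is cut-exact, $\eta>0$ and $\sigma>\sigma^*$, then some causal linear uncertainties within these gain bounds admit a complete solution that does not reach consensus.

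*Proof.* (a) Put $p=\|\zeta\|_t$ and $q=\|\zeta+\Delta^c\zeta\|_t$. Below, $C$ denotes constants independent of $t$. We have $q\le(1+\delta)p+C$ and
$$2\int_0^t\zeta^T(\zeta+\Delta^c\zeta)=q^2+p^2-\|\Delta^c\zeta\|_t^2\ge q^2+(1-\delta^2)p^2-C(p+1).$$
Also, $\|u\|_t\le\beta\sqrt{\lambda_N}\,q$, $\|\epsilon\|_t\le\sqrt{2\alpha}\,p+C$ and $\|d\|_t\le\eta\|u\|_t+C$. Integrating $\dot V=(\hat y-\epsilon-d)^Tu$ gives
$$V(t)+\beta H(p,q)\le C(p+1),\qquad H(p,q)=\big(\tfrac12-b\big)q^2-\sigma pq+\tfrac12(1-\delta^2)p^2.$$

Since $\sigma<\sigma^*$, the function $H(1,r)$ has a positive minimum $m$ on $[0,1+\delta]$. Replacing $q$ by $\min\{q,(1+\delta)p\}$ changes $H$ by at most $C(p+1)$. Hence $H(p,q)\ge mp^2-C(p+1)$, and $p$ is bounded uniformly in $t$. The proof ends as in Theorem 1.

(b) If $\sigma+b(1+\delta)>1$, take $\Delta^c=\delta I$ and apply Theorem 5(b) with feedback gain $\beta(1+\delta)$.

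Otherwise, choose $r\in(0,1+\delta]$ with $H(1,r)<0$. Choose $0<\sigma'<\sigma$ and $0<b'<b$ so close to $\sigma$ and $b$ that $\chi=\sigma'+b'r$ satisfies
$$\sigma<\chi<1,\qquad 1+r^2-2r\chi<\delta^2.$$

We define scalar signals $z$ and $g$ on consecutive intervals $I_0,I_1,\dots$. The interval $I_0$ has length $T/(1-\chi^2)$, and $z=g=1$ on it. Each later interval consists of two parts, of lengths $(1\mp\chi)T/2$, on which
$$z=z_\pm=\frac1{1\mp\chi},\qquad g=\pm rz_\pm,$$
with the upper sign first. For all $n\ge0$ we have $\int_{I_n}z^2=T/(1-\chi^2)$. For $n\ge1$,
$$\int_{I_n}g=0,\qquad \int_{I_n}(g-z)^2=(1+r^2-2r\chi)\int_{I_{n-1}}z^2. \tag{14}$$

On every edge, use the operator that maps $f$ to zero on $I_0$ and to
$$(g-z)(t)\,\frac{\int_{I_{n-1}}fz}{\int_{I_{n-1}}z^2}\quad\text{on }I_n,\ n\ge1.$$
It is causal and linear, has gain less than $\delta$ by (14), and maps $z$ to $g-z$.

Let $v$ be as in Definition 2, and prescribe $x(0)=Av$ and $\hat y=Azv$ with $A>0$. Then $u=-\beta\lambda_NAgv$ and $x=A\xi v$, where $\xi=1+O(T)$ uniformly in time by (14).

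Apply Lemma 2 to each agent, with $t_1,t_2,\dots$ the switching times of $z$. Take $c_n=Av_i(z-\xi)(t_n)$, $\theta_0=0$, and $\theta_n=-b'/(\beta\lambda_N)$ for $n\ge1$. On $I_0$ and on the intervals $[t_n,t_n+\tau)$, we have $|\epsilon_i|/A=O(T)$. At all other times,
$$|\epsilon_i|/A=|z-\xi-b'g|=\sigma'z+O(T).$$
Since $\sqrt{\alpha\phi_i(\hat y)}=A\sigma z$, no event occurs between switching times when $T$ is small.

At a switching time, the output equals the new prescribed value. The jumps satisfy
$$z_+-1>\chi>\sigma,\qquad z_+-z_-=\frac{2\chi}{1+\chi}z_+>\sigma z_+>\sigma z_-.$$
Thus all agents trigger at these times when $A$ is large. We obtain a complete solution with $Mx=A\xi v$, and $\xi\ge1/2$ at all times when $T$ is small. ∎

**Remark 6.** When $d=0$, which is the setting of [1, Theorem 5], part (a) reads
$$\delta^2+2\alpha\lambda_N<1.$$
This region strictly contains (2), whose right-hand side is at most $1/\sqrt2$, and it does not involve $\lambda_2$. Zeno behavior is also excluded in this case. The proof bounds $\|u\|_t$ by a constant $C$ on the interval of existence, so consecutive broadcasts of one agent at $t<t'$ satisfy $\mu e^{-\nu t'}\le C^2(t'-t)$. We do not claim necessity when $d=0$, because part (b) uses $\eta>0$.

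## VI. Numerical Examples

The table evaluates the formulas above for additive uncertainties. The first two graphs have unit weights. The third is the six-agent graph of [1, Section VI], with $\lambda_N\approx5.48$ and $h_{\max}=3.5$.

| Graph | $(\beta,\eta)$ | Limit on $\alpha$ from (1) | Consensus guaranteed for | Fails against $\mathcal U_{\rm lin}(\eta)$ for |
|---|---|---|---|---|
| 10-dimensional hypercube | $(1,\,0.01)$ | $5.7\times10^{-5}$ | $\alpha\le0.016$ | $\alpha>0.016$ |
| Star with nine leaves | $(1,\,0.02)$ | $4.1\times10^{-4}$ | $\alpha\le0.04$ | $\alpha>0.04$ |
| Six-agent graph | $(0.3,\,0.4654)$ | infeasible | $\alpha\le0.0050$ | $\alpha>0.0065$ |

On the hypercube, the exact limit is about 282 times the one given by (1), and it is also exact for rational uncertainties. For edge uncertainties on the same graph, (2) requires both $\delta$ and $\sigma$ to be below $0.1$. Remark 6 admits, for example, $\delta=\sigma=0.7$.

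## VII. Conclusion

For event-triggered integrator networks with additive uncertainties, condition (12) is sufficient on every connected undirected graph, and it describes the exact robust consensus region precisely on the cut-exact graphs. The converse holds because an uncertainty of small gain can decide when the agents broadcast and which values they hold. The same mechanism gives a factor-two estimate of the largest triggering parameter on all graphs, against linear time-varying uncertainties. It also gives the exact joint margin for such agent and edge uncertainties on cut-exact graphs when $\eta>0$.

The exact margins for uncertainties of bounded order and for edge uncertainties alone remain open. We have not addressed the dynamic average consensus problem of [1].
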